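# On the stability of local learning algorithms: a model-independent initialization for Q-learning in queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayesta, Foss, Jonckheere and Puricelli showed that local learning algorithms, including online Q-learning, can make a stabilizable queueing system transient. They asked how stable initial conditions can be found, and whether learning then converges. We show that a single initial condition, depending only on the number of queues and on the action set, works for a whole class of networks. The class consists of all spatially homogeneous networks with bounded jumps that are communicating, can empty under every control, and admit some policy with a Lipschitz Lyapunov function. The agent knows neither this policy, nor the function, nor the dynamics. From this initial condition, discounted Q-learning with suitable Boltzmann exploration and decreasing step-sizes is recurrent and converges almost surely. For holding costs of linear order, an average-cost version is stable, converges, and attains the optimal long-run cost along its own trajectory. Both algorithms can be run with strictly local updates, and both keep the queues below $(\log n)^{1+o(1)}$ at time $n$.

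## 1 Introduction

On a finite state space, Q-learning converges provided that every state-action pair is tried infinitely often [18, 19]. In a finite communicating Markov Decision Process (MDP), slowly vanishing exploration ensures this [16]. On an infinite state space it need not, since the agent may drive the system to infinity before it has learned anything.

Ayesta, Foss, Jonckheere and Puricelli [3] proved that this happens. They introduced Local Learning Processes (LLPs), in which each decision uses only information stored at the current state. They exhibited stabilizable two-queue systems on which every LLP with an unfavourable initial policy is transient. Their paper ends with two problems: to identify stable initial configurations systematically, and to prove convergence from them. The first looks circular, because a good initial policy seems to require knowledge of the dynamics. For this reason they point to nonlocal algorithms as a way forward.

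The positive results that we know for infinite state spaces rely on further resources.

- Chen and Meyn [6] showed the importance of initializing value iteration with a Lyapunov function. There the model is known.
- Shah, Xie and Xu [15] obtain stability with a simulator, assuming that the discount-optimal policy has a Lyapunov function.
- Liu, Xie and Modiano [10] apply a known stabilizing policy outside a finite set. So do Lu and Chen [11], who also use a simulator.
- Kara and Yüksel [8] analyze quantized Q-learning under a fixed ergodic exploration policy.
- Parametric and MaxWeight methods [2, 13] exploit known structure to pool observations across states.

We know of no earlier theorem in which tabular Q-learning controls an unknown infinite network from a single trajectory, without a known stabilizing policy, and is proved stable and optimal.

We answer both questions of [3], under the conditions of Section 2.2. There are three results.

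1. One initial policy is *adequate* for all stabilizable networks of a given dimension and action set (Theorem 3.1).
2. From the table built on an adequate policy, discounted online Q-learning is recurrent and converges (Theorem 4.1).
3. From the same table, average-cost Q-learning is stable, converges and is optimal, even with strictly local updates (Theorem 4.2).

Thus the obstruction found in [3] disappears once the initial environment may depend on the state. Locality can be kept, and no information on the rates is needed.

The initial table is
$$Q_0(x,a)=|x|^3\,\mathbf I(a\neq\sigma(x)),$$
where $\sigma$ runs through a list of candidate policies on successive shells around the origin. This policy need not be stable. However, a shell carrying a correct candidate confines the process for a time exponential in its radius. In the average-cost case, the accumulated cost of wrong entries inside the shell by time $n$ is only polynomial in the radius and sublinear in $n$. Learning therefore outpaces escape, although the agent never tests which candidate is correct.

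Searching through a countable list of controllers is an idea from universal adaptive control, due to Mårtensson [12]. His search takes place in time and needs a global memory. Ours is written once into the table. We also use pathwise comparison of iterates in the spirit of [18], exponential drift estimates [7], a potential argument from real-time search [9], and half-relaxed limits [4]. The average-cost recursion is a variant of SSP Q-learning [1].

Section 2 describes the model and the algorithms. Section 3 presents the initial policy, and Section 4 the main results with an outline of their proofs. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Main setting

### 2.1 Local learning

Let $\mathcal S=\mathbb Z_+^d$, let $\mathcal A$ be a finite action set, and let $p(y\mid x,a)$ be a transition kernel. We write $|x|$ for the $l_1$ norm, and
$$P_af(x)=\sum_y p(y\mid x,a)f(y),\qquad f^\circ(y)=f(y)\mathbf I(y\ne0).$$
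A *policy* is a map $\pi:\mathcal S\to\mathcal A$, and $P_\pi f(x)=P_{\pi(x)}f(x)$. A *strategy* is any randomized, history-dependent rule for choosing actions.

As in [3, Definition 2.1], a local algorithm keeps a record at each state. The action $A_n$ is drawn using only the record at $X_n$. That record alone is then updated, using the transition and the records at $X_n$ and $X_{n+1}$. We drop just one requirement of [3], namely that all initial records be equal. Our records consist of a few numbers, including the state itself, and can be coded by one real number per action.

### 2.2 The model: queueing networks

**Condition 1 (bounded jumps).** There is $\Delta\ge1$ such that $p(y\mid x,a)=0$ whenever $|y-x|>\Delta$.

**Condition 2 (emptying and communication).** There is $\kappa\in(0,1)$ such that, from every $x$ and under every strategy, the process hits $0$ within $|x|/\kappa$ steps with probability at least $\kappa^{|x|}$. Moreover, every state can be reached from $0$ under some strategy.

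Condition 2 allows unstable behaviour. It typically holds when a nonempty system always has some job in service, because a long run without arrivals then empties it.

**Condition 3 (stabilizability).** There are a policy $\pi$ and a Lipschitz function $W\ge0$ such that $P_\pi W\le W-1$ outside a finite set. We call such a policy *stabilizing*.

**Definition 2.1.** A *network* is a kernel that satisfies Conditions 1 and 2 and is homogeneous: for some integer $m_0$, the law of the jump from $x$ under each action depends on $x$ only through $(\min(x_i,m_0))_{i\le d}$. It is *stabilizable* if Condition 3 holds.

The following examples are verified in Appendix E.

**Example 1: load balancing and server allocation.** The two queueing systems of [3], with positive rates and under the drift assumptions made there, are stabilizable networks.

**Example 2: multiclass networks.** Consider a uniformized open Markovian multiclass network in which every class receives traffic. An action tells each station which class to serve, or to rest. If this would leave a nonempty system with no job in service, the first nonempty class is served. This is a stabilizable network whenever every station has load less than one.

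### 2.3 Online Q-learning

Fix $\omega\in(1/2,1)$ and put $\ell(s)=\log\log(s+16)$, so that $\ell\ge1$.

**Definition 2.2.** Given a policy $\sigma$ and a state $X_0=x_0$, start from the table and counters
$$Q_0(x,a)=|x|^3\,\mathbf I(a\ne\sigma(x)),\qquad N_0(x,a)=|x|. \tag{2.1}$$
At time $n$, choose $A_n=a$ with probability proportional to $\exp(-b_nQ_n(X_n,a))$, where $b_n=\ell(\sum_aN_n(X_n,a))$. Observe $X_{n+1}$, increase the counter of $(X_n,A_n)$ by one, and set
$$Q_{n+1}(X_n,A_n)=(1-\delta_n)Q_n(X_n,A_n)+\delta_nY_n,\qquad \delta_n=N_{n+1}(X_n,A_n)^{-\omega}.$$
All other entries are unchanged. With $V_n(x)=\min_aQ_n(x,a)$, the target $Y_n$ is defined as follows.

*Discounted version.* Let $\gamma\in(0,1)$ and $|c(x,a,y)|\le c_2(1+|x|)$. The target is the usual one,
$$Y_n=c(X_n,A_n,X_{n+1})+\gamma V_n(X_{n+1}).$$

*Average-cost version.* Let $c_1|x|\le c(x,a)\le c_2(1+|x|)$ with $c_1>0$. The target is
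$$Y_n=c(X_n,A_n)-\Lambda_n+V_n^\circ(X_{n+1}),$$
where $\Lambda_n$ estimates the optimal average cost. Let $0\le T_1<T_2<\cdots$ be the times at which $X_n=0$. Put $\lambda_0=0$, and at time $T_k$ compute
$$\lambda_k=\text{the projection of }\ \lambda_{k-1}+V_{T_k}(0)/k\ \text{ onto }[0,\ell(k)]. \tag{2.2}$$
We allow two ways of communicating these estimates.

- *Shared:* $\Lambda_n$ is the latest estimate, which we denote by $\lambda(n)$.
- *Relayed:* each state stores a pair $(k,\lambda_k)$, initially $(0,0)$. The origin stores the latest pair, and $\Lambda_n$ is the estimate stored at $X_n$. After the transition, $X_n$ copies the pair at $X_{n+1}$ if that pair has a larger index.

The discounted version and the relayed version are local in the sense of Section 2.1.

## 3 A universal initial policy

**Definition 3.1.** A policy $\sigma$ is *adequate* for $p$ if there is a stabilizing policy $\pi$ with the following property. For each $L>1$ there are radii $r_k\uparrow\infty$, with $\log r_{k+1}/\log r_k\to1$, such that $\sigma=\pi$ on every shell $\{r_k\le|x|\le Lr_k\}$.

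Every stabilizing policy is adequate. But an adequate policy is arbitrary between its shells, and this leaves room to serve other networks.

**Theorem 3.1.** *For every $d$ and every finite $\mathcal A$, there is a policy $\sigma^*$ that is adequate for all stabilizable networks on $\mathbb Z_+^d$ with action set $\mathcal A$.*

In Appendix E we find a sequence $\pi_0,\pi_1,\dots$ that contains a stabilizing policy for each such network. We then set
$$\sigma^*(x)=\pi_j(x)\quad\text{if }\ k!\le|x|<(k+1)!\ \text{ and }\ k/2^j\text{ is an odd integer}, \tag{3.1}$$
with $\sigma^*(0)$ arbitrary.

The general sequence comes from a covering argument, but it can be made explicit in both examples. In Example 1 it suffices to play "red" on even shells and "green" on odd shells. In Example 2 it suffices to list the MaxWeight policies with rational coefficients.

## 4 Main results for Q-learning

Write $X_n^*=\max_{t\le n}|X_t|$ and $\nu_n=\#\{t<n:X_t=0\}$. The next two theorems do not require homogeneity.

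**Theorem 4.1.** *Let $p$ satisfy Conditions 1–3 and let $\sigma$ be adequate. For the discounted version of Definition 2.2, from any $x_0$, the following hold almost surely.*

1. *Every state-action pair is visited infinitely often.*
2. *$Q_n$ converges pointwise to the optimal discounted action-value function $Q^*_\gamma$.*
3. *For each $\varepsilon>0$,*
$$X_n^*\le(\log n)^{1+\varepsilon}\quad\text{for all large }n. \tag{4.1}$$

We do not claim positive recurrence in Theorem 4.1, as a discount-optimal policy need not be stable. For the average cost we obtain stability as well.

**Theorem 4.2.** *Let $p$ satisfy Conditions 1–3 and let $\sigma$ be adequate. For the average-cost version of Definition 2.2, shared or relayed, the following hold from any $x_0$.*

1. *(Stability.) Every $T_k$ has finite moments of all orders. Almost surely, $\liminf_n\nu_n/n>0$ and (4.1) holds.*
2. *(Convergence.) Almost surely, $\lambda_k\to g^*$ and $Q_n\to Q^*$ pointwise. The limits are deterministic and, with $V^*=\min_aQ^*(\cdot,a)$, satisfy*
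$$Q^*(x,a)=c(x,a)-g^*+P_aV^*(x),\qquad V^*(0)=0. \tag{4.2}$$
3. *(Optimality.) Almost surely and in every $L^q$, $1\le q<\infty$,*
$$\frac1n\sum_{t<n}c(X_t,A_t)\to g^*.$$
*Under any strategy, even one that knows $p$, the lower limit of this average is almost surely at least $g^*$.*

Together with Theorem 3.1, these give the announced result.

**Corollary 4.1.** *With the single initial condition (2.1) built on $\sigma^*$, the conclusions of Theorems 4.1 and 4.2 hold on every stabilizable network in the sense of Definition 2.1.*

**Remark 4.1.** With the cost $|y|-|x|$ and a state-invariant table and counters, our discounted algorithm is an LLP. By [3, Theorem 4.1], it is then transient in Example 1 for an interval of initial policies, and the criterion
$$J_\gamma=\mathbb E\sum_{n\ge0}\gamma^n(|X_{n+1}|-|X_n|)=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E|X_{n+1}|-|x_0|$$
has order $1/(1-\gamma)$. For the local algorithm of Theorem 4.2, part 3 shows that $J_\gamma$ stays bounded as $\gamma\uparrow1$.

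**Remark 4.2.** Suppose also that each jump $+e_i$ has probability bounded below under all actions. Then, in Theorem 4.2, the hitting time of every state has all moments (Appendix D.1). Hence the process is stable in the exact sense of [3, Definition 2.2]. Moreover, runs of arrivals force $\liminf X_n^*/\log n>0$ under any strategy, so the exponent $1$ in (4.1) cannot be lowered.

**Main steps of the proof.**

1. Sampling errors can push the table only a finite total amount beyond a Lyapunov envelope (Appendices A and B).
2. On a shell where $\sigma=\pi$, the entries of $\pi$ therefore stay far below the untouched entries $|x|^3$. The agent follows $\pi$ there, which yields (4.1) and Theorem 4.1 (Appendix C).
3. In the average-cost case, summing the updates expresses the incurred cost through changes in the table. Only polylogarithmically many entries have been touched, and stability follows (Appendix D.1).
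4. Stability supplies enough samples for the table to track the slow recursion (2.2). This gives convergence, and the identity of Step 3 then gives optimality (Appendices D.2–D.4).

## 5 Conclusion, extensions and future work

Local learning can stabilize and optimize an unknown network, and the required initial condition does not depend on the dynamics. If a stabilizing policy happens to be known, Theorems 4.1 and 4.2 also show how to start from it safely, without any homogeneity assumption.

The guarantees are asymptotic. Their constants depend on the network and on where a stabilizing policy first appears in (3.1), and they may be enormous. Our exploration and step-sizes also differ from the constant ones used in [3]. Useful finite-time bounds, unbounded jumps, and controls that can idle the whole system indefinitely are not covered here.

## Appendix A. Mathematical framework

In Appendices A–D, Conditions 1–3 hold, $\sigma$ is adequate, and $\pi$ is the policy of Definition 3.1. The letter $C$ denotes deterministic constants that may depend on the model, the algorithm and $x_0$, and may change from line to line. Constants $C_q$ may also depend on $q\ge1$, and $\|\cdot\|_q$ is the $L^q$ norm. Let $\mathcal F_n$ be the history up to and including $X_n$, and let $\tau=\inf\{n\ge1:X_n=0\}$.

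### A.1 Consequences of Conditions 1–3

**Lemma A.1.** *Let $r\ge1$ and $m=\lceil r/\kappa\rceil+1$. Uniformly over strategies and starting states:*

*(a) $\mathbb E\,\#\{0\le t<\tau:|X_t|\le r\}\le e^{Cr}$.*

*(b) With probability at least $1-m\exp(-n^{1/3}/2)$,*
$$\nu_n\ge\frac{\kappa^r}{m}\,\#\{t<n:|X_t|\le r\}-n^{2/3}-m.$$

*Proof.* Let $I_t$ indicate a visit to $0$ during $[t,t+m)$. By Condition 2,
$$\mathbb E(I_t\mid\mathcal F_t)\ge\kappa^r\,\mathbf I(|X_t|\le r).$$
Successive trials of length $m$, started at visits to $\{0<|x|\le r\}$, bound the expectation in (a) by $1+m\kappa^{-r}$.

For (b), note that $\sum_{t<n}I_t\le m(\nu_n+m)$. On each residue class modulo $m$, the variables $I_t-\mathbb E(I_t\mid\mathcal F_t)$ are martingale differences. By Azuma's inequality, their sum over $t<n$ is below $-n^{2/3}$ with probability at most $\exp(-n^{1/3}/2)$. Add up the $m$ classes. ∎

**Lemma A.2.** *We may choose the Lipschitz function $W$ so that $|x|/\Delta\le W(x)\le C|x|$ and $P_\pi W\le W-1$ at every $x\neq0$. Then, for some $\theta\in(0,1)$,*
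$$P_\pi e^{\theta W}(x)\le(1-\theta/2)\,e^{\theta W(x)},\qquad x\ne0. \tag{A.1}$$
*In the average-cost case there are, for $m=2,3$, functions $f_m$ with $2(1+|x|)^m\le f_m(x)\le C(1+|x|)^m$, and a constant $C_0\ge1$, such that for all $x$ and $|y-x|\le\Delta$,*
$$c(x,\pi(x))+P_\pi f_m^\circ(x)\le f_m(x)-(1+|x|)^{m-1}, \tag{A.2}$$
$$|f_m^\circ(y)-f_m(x)|\le C_0(1+|x|)^{m-1}. \tag{A.3}$$

*Proof.* Let $F$ be the exceptional set in Condition 3. Let $u(x)$ be the expected number of visits to $F$ before $\tau$, from $x$ under $\pi$. This function is bounded by Lemma A.1(a), and $P_\pi u^\circ=u-\mathbf I_F$. Replace $W$ by $(W+Cu)^\circ$ with $C$ large. The new function is Lipschitz, vanishes at $0$, and has drift at most $-1$ elsewhere. Hence $W(x)\ge\mathbb E_x^\pi\tau\ge|x|/\Delta$ for $x\ne0$.

Let $D\ge1$ bound the one-step changes of $W$. Since $e^z\le1+z+z^2$ for $|z|\le1$, (A.1) holds with $\theta=1/(2D^2)$.

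Away from $0$, the binomial formula gives $P_\pi W^m\le W^m-mW^{m-1}+C(1+W)^{m-2}$. For large $B$, the drift of $W^m+BW$ is therefore at most $-(1+W^{m-1})$. Take $f_m$ to be a large multiple of $W^m+BW$ away from $0$, and then take $f_m(0)$ large enough. ∎

### A.2 Sampling and exploration errors

Attach to each pair $(x,a)$ an independent i.i.d. sequence $y_1,y_2,\dots$ with law $p(\cdot\mid x,a)$. We construct the process so that the $j$-th use of $(x,a)$ leads to $y_j$.

That use has step-size $\delta^{(j)}=(|x|+j)^{-\omega}$. Denote its target by $Y^{(j)}$. After $i$ updates, the entry equals
$$\alpha_{i,0}\,Q_0(x,a)+\sum_{j=1}^i\alpha_{i,j}Y^{(j)},\qquad \alpha_{i,j}=\delta^{(j)}\prod_{j<k\le i}(1-\delta^{(k)}), \tag{A.4}$$
with the convention $\delta^{(0)}=1$. The weights are deterministic and sum to one. Define the sampling error
$$E_i(x,a)=\sum_y\Big|\sum_{j=1}^i\alpha_{i,j}\big(\mathbf I(y_j=y)-p(y\mid x,a)\big)\Big|\le2,$$
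and the weighted number of large errors
$$Z(\varepsilon)=\sum_{x,a}\sum_{i\ge1}(1+|x|)^2\,\mathbf I(E_i(x,a)>\varepsilon).$$

**Lemma A.3.** *For $0<\varepsilon\le1$, we have $\|Z(\varepsilon)\|_q\le C_q\,\varepsilon^{-2(d+3)/\omega}$. In particular, $E_i(x,a)\to0$ almost surely for each pair.*

*Proof.* For $j\ge1$ we have $1/\delta^{(j+1)}-1/\delta^{(j)}\le1$, which is equivalent to $\delta^{(j)}(1-\delta^{(j+1)})\le\delta^{(j+1)}$. Thus $\alpha_{i,j}\le\delta^{(i)}$ for $1\le j\le i$, and $\sum_{j\ge1}\alpha_{i,j}^2\le\delta^{(i)}$. Each pair has boundedly many successors, so Hoeffding's inequality gives
$$\mathbb P(E_i(x,a)>\varepsilon)\le C\exp\big(-\varepsilon^2(|x|+i)^\omega/C\big).$$
Group the terms according to $s=|x|+i$. By Minkowski's inequality,
$$\|Z(\varepsilon)\|_q\le C\sum_{s\ge1}s^{d+2}\exp\big(-\varepsilon^2s^\omega/(Cq)\big)\le C_q\,\varepsilon^{-2(d+3)/\omega}.\qquad ∎$$

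Finally, let $G_n=Q_n(X_n,A_n)-V_n(X_n)\ge0$ be the loss due to exploration. An action whose entry exceeds the minimum by $s$ is chosen with probability at most $e^{-b_ns}$. Hence, whatever the size of the table,
$$\mathbb P(G_n\ge s\mid\mathcal F_n)\le|\mathcal A|e^{-b_ns}\le|\mathcal A|e^{-s}. \tag{A.5}$$

## Appendix B. Bounds on the table

All bounds in this appendix hold pathwise.

**Lemma B.1.** *In the discounted version there is $f(x)\le C(1+|x|)$ such that, for all $n,x,a$,*
$$-f(x)\le Q_n(x,a)\le\max(f(x),|x|^3),\qquad Q_n(x,\sigma(x))\le f(x).$$

*Proof.* Take $f(x)=B(1+|x|)+B\gamma\Delta/(1-\gamma)$, with $B=c_2/(1-\gamma)$. Then $c_2(1+|x|)+\gamma f(y)\le f(x)$ whenever $|y-x|\le\Delta$. The bounds hold at time $0$. If they hold at time $n$, then $|V_n|\le f$. So $|Y_n|\le f(X_n)$, and they hold at time $n+1$. ∎

The rest of this appendix concerns the average-cost version. Put $Z=Z(1/C_0)$.

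**Lemma B.2.** *(a) For all $n,x,a$, we have $Q_n(x,a)\le C(1+|x|)^3+CZ$.*

*(b) Suppose that $\sigma=\pi$ on $\{r\le|x|\le Lr\}$, and let $\rho=\inf\{n:|X_n|>Lr\}$. Then, with $C$ independent of $r$ and $L$,*
$$Q_n(x,\pi(x))\le r^3+C(1+|x|)^2+CZ\qquad\text{for } n\le\rho,\ |x|\le Lr. \tag{B.1}$$

*Proof.* For (a), take $m=3$ and $M_0=0$, and consider all states and times. For (b), take $m=2$ and $M_0=r^3$, and consider $|x|\le Lr$ and $n\le\rho$. Write $f=f_m$ and $\mu(x)=(1+|x|)^{m-1}$. In both cases,
$$Q_0(x,\pi(x))\le M_0+f(x)-\mu(x).$$
Let $M_n$ increase by $2C_0\mu(x)$ at each update of a pair $(x,\pi(x))$ whose sampling error exceeds $1/C_0$, and stay constant otherwise. Then $M_n\le M_0+2C_0Z$. We prove by induction that
$$Q_n(x,\pi(x))\le M_n+f(x).$$

Suppose that this holds up to time $n$. Then $V_t^\circ\le M_n+f^\circ$ everywhere, for $t\le n$. In case (b) this uses the fact that states outside the ball have not been updated, so that $V_t=0$ there.

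Now let the update at time $n$ be the $i$-th update of $(x,\pi(x))$. Since $\Lambda_t\ge0$, its targets so far satisfy $Y^{(j)}\le M_n+c(x,\pi(x))+f^\circ(y_j)$. In (A.4), replace each $f^\circ(y_j)$ by its mean. By (A.3), this changes the sum by at most $C_0\mu(x)E_i(x,\pi(x))$. Then (A.2) gives
$$Q_{n+1}(x,\pi(x))\le M_n+f(x)-\mu(x)+C_0\mu(x)E_i(x,\pi(x))\le M_{n+1}+f(x).$$
This proves (b), and in case (a) it gives $V_n\le f_3+2C_0Z$. Every entry is an average of its initial value and its targets, so (a) follows. ∎

**Lemma B.3.** *Let $\bar\lambda\ge0$ and $B=e^{C(1+\bar\lambda)}$, with $C$ large enough. If $\Lambda_t\le\bar\lambda$ for all $t<n$, then*
$$Q_t(x,a)\ge-2B\,(1+Z(1/B))\qquad\text{for all }t\le n\text{ and all }x,a.$$

*Proof.* Let $F=\{x:c_1|x|\le\bar\lambda+1\}$. Let $u(x)$ be the supremum, over strategies started at $x$, of the expected number of visits to $F$ before $\tau$. Conditioning on the first step gives $u\ge\mathbf I_F+P_au^\circ$ for every $a$. Put $h=-(\bar\lambda+1)u$. By Lemma A.1(a), $-B\le h\le0$. Considering $x\in F$ and $x\notin F$ separately, we find
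$$c(x,a)-\bar\lambda+P_ah^\circ(x)\ge h(x)+1.$$
Let $M_0=1$, and let $M_t$ increase by $2B$ at each update whose sampling error exceeds $1/B$. Initially $Q_0(x,a)\ge h(x)+1-M_0$. Suppose that $Q_s(x,a)\ge h(x)-M_s$ for all pairs and all $s\le t$, where $t<n$. By (A.4), the entry updated at time $t$, say for the $i$-th time, satisfies
$$Q_{t+1}(x,a)\ge h(x)+1-M_t-BE_i(x,a)\ge h(x)-M_{t+1}.$$
The claim follows by induction, since $M_t\le1+2BZ(1/B)$. ∎

By Lemma B.2(a), there is $K=C(1+Z)\ge1$ such that $c(0,a)+V_n^\circ(y)\le K$ for all $n$, $a$ and $|y|\le\Delta$. Hence $Q_n(0,a)\le K$ as well. From now on, let
$$w_k=\lceil k^{(1+\omega)/2}\rceil.$$

**Lemma B.4.** $\sup_k\lambda_k\le CK$.

*Proof.* We have $\lambda_k-\lambda_{k-1}\le K/k$. Choose $k_0\le CK^C$ such that, for $k\ge k_0$,
$$2Kw_k\le k,\qquad (K+1)\exp(-w_kk^{-\omega}/|\mathcal A|)\le1.$$
Suppose that $k\ge k_0$ and $\lambda_k>K+2$. Then $\lambda_j\ge K+1$ for $k-w_k\le j<k$, so the targets at these visits to $0$ are at most $-1$. Some action $a$ is used at least $w_k/|\mathcal A|$ times among them, with step-sizes at least $k^{-\omega}$. Therefore
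$$Q_{T_k}(0,a)\le-1+(K+1)\exp(-w_kk^{-\omega}/|\mathcal A|)\le0,$$
and so $\lambda_k\le\lambda_{k-1}$. It follows that $\sup_k\lambda_k\le\max(K+2,\ell(k_0))$. ∎

## Appendix C. Confinement and proof of Theorem 4.1

### C.1 A correct shell confines the process

This subsection covers both versions. In the discounted version put $Z=0$. By Lemma B.1, inequality (B.1) then holds on any shell where $\sigma=\pi$.

**Proposition C.1.** *There are $\eta>0$ and $L_0\ge\max(2,1/\eta)$ such that the following holds for all large $r$ and all $L\ge L_0$. Suppose that $\sigma=\pi$ on $\{r\le|x|\le Lr\}$. Let $\chi$ be the first $t$ such that either $|X_t|>Lr$, or $|X_t|\ge2r$ and $A_t\ne\pi(X_t)$. Then*
$$\mathbb P(\chi\ge t,\ |X_t|>s)\le e^{-\eta s}\qquad(t\ge0,\ s\ge L_0r), \tag{C.1}$$
$$\mathbb P(\chi\le n)\le\mathbb P(CZ>r^3)+(n+1)\big(|\mathcal A|e^{-r^3}+e^{-\eta Lr}\big). \tag{C.2}$$

*Proof.* Let $u_t=\mathbb E(e^{\theta W(X_t)};\chi\ge t)$. On $\{\chi>t\}$, either $|X_t|<2r$, or $X_t\neq0$ and $A_t=\pi(X_t)$. By (A.1),
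$$u_{t+1}\le(1-\theta/2)u_t+e^{Cr}.$$
Hence $\sup_tu_t\le e^{Cr}$, after increasing $C$. By Markov's inequality, the left side of (C.1) is at most $e^{Cr-\theta s/\Delta}$. This proves (C.1), with $\eta=\theta/(2\Delta)$ and $L_0$ large. Taking $s=Lr$ bounds the probability that $\chi\le n$ through an exit from the ball.

Suppose instead that $\chi$ is caused by an action $a\ne\pi(x)$ at a state with $2r\le|x|\le Lr$. This pair has never been updated, so its entry is still $|x|^3$. If $CZ\le r^3$ and $r$ is large, (B.1) gives
$$G_\chi\ge|x|^3-2r^3-C(1+|x|)^2\ge r^3.$$
By (A.5), the probability that $G_t\ge r^3$ for some $t\le n$ is at most $(n+1)|\mathcal A|e^{-r^3}$. ∎

**Corollary C.1.** *For $q\ge1$, $\varepsilon>0$ and $n\ge2$, we have $\|X_n^*\|_q\le C_{q,\varepsilon}(\log n)^{1+\varepsilon}$. Moreover, (4.1) holds almost surely.*

*Proof.* By adequacy, for every large $s$ there is a shell with $L=L_0$ and $s^{1/(1+\varepsilon/2)}\le r\le s/L_0$ on which $\sigma=\pi$. If also $s\ge(\log n)^{1+\varepsilon}$, then $r\ge2\log(n+1)$. By (C.2),
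$$\mathbb P(X_n^*>s)\le\mathbb P(CZ>r^3)+Ce^{-r/2}.$$
By Lemma A.3, this decays faster than any power of $s$, which gives the moment bound. Apply that bound with $\varepsilon/2$ and large $q$ along $n=2^j$. The Borel–Cantelli lemma and the monotonicity of $X_n^*$ then give (4.1). ∎

### C.2 Proof of Theorem 4.1

**Recurrence.** Fix $L\ge L_0$ with $\eta L\ge20L_0\log(1/\kappa)$. Let $r\to\infty$ along the corresponding radii, and put $n=\lceil e^{\eta Lr/2}\rceil$. By (C.2), $\mathbb P(\chi\le n)\to0$. By (C.1) and Markov's inequality, with probability tending to one at least half of the times $t<n$ satisfy $|X_t|\le L_0r$. Since $\kappa^{L_0r}\ge n^{-1/10}$, Lemma A.1(b) gives $\mathbb P(\nu_n\ge\sqrt n)\to1$ along this sequence. Thus $0$ is visited infinitely often almost surely.

By Lemma B.1, the entries at a fixed state $x$ are bounded. At the $i$-th visit to $x$, each action therefore has conditional probability at least $(\log i)^{-O(1)}$. By the conditional Borel–Cantelli lemma, if $x$ is visited infinitely often, then every possible transition $(x,a,y)$ occurs infinitely often. All states are reachable from $0$, so part 1 follows.

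**Convergence.** Let $\overline Q=\limsup_nQ_n$, which has polynomial growth by Lemma B.1. In (A.4), each fixed weight $\alpha_{i,j}$ tends to zero as $i\to\infty$, and so does $E_i(x,a)$. Each pair has finitely many successors, so
$$\overline Q(x,a)\le\sum_yp(y\mid x,a)\big(c(x,a,y)+\gamma\min_{a'}\overline Q(y,a')\big).$$
The function $Q_\gamma^*$ has linear growth and satisfies this relation with equality, which is the Bellman equation [14, Section 6.10]. Hence $h(x)=\max_a(\overline Q(x,a)-Q^*_\gamma(x,a))^+$ satisfies
$$h(x)\le\gamma^k\max_{|y-x|\le k\Delta}h(y)\qquad\text{for every }k.$$
Polynomial growth forces $h=0$. The same argument with the inequalities reversed gives $\liminf_nQ_n\ge Q^*_\gamma$. Part 3 is Corollary C.1. ∎

## Appendix D. Proof of Theorem 4.2

### D.1 Stability

**Lemma D.1.** *For $n\ge2$,*
$$\sum_{t<n}c(X_t,A_t)=\sum_{t<n}\big(\Lambda_t+V_t(0)\mathbf I(X_t=0)+G_t\big)+R_n, \tag{D.1}$$
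*where $\|R_n\|_q\le C_q\,n^\omega(\log n)^C$ for every $q$.*

*Proof.* By the definitions of $Y_t$ and $G_t$, (D.1) holds with
$$R_n=\sum_{t<n}\big(Y_t-Q_t(X_t,A_t)\big)+\sum_{t<n}\big(V_t^\circ(X_t)-V_t^\circ(X_{t+1})\big).$$
Let $H_n$ be the largest of the numbers $|Y_t|$ with $t<n$, and $|Q_t(x,a)|$ with $t\le n$ and $|x|\le X_n^*$. Apply Lemma B.2(a), and Lemma B.3 with $\bar\lambda=\ell(n)$. Together with Lemma A.3 and Corollary C.1, they give $\|H_n\|_q\le C_q(\log n)^C$.

Consider a pair whose entry takes the successive values $z_0,\dots,z_i$ up to time $n$. Its contribution to the first sum is $\sum_{j=1}^i(z_j-z_{j-1})/\delta^{(j)}$. Summation by parts bounds its absolute value by $2H_n/\delta^{(i)}\le CH_nn^\omega$, since $|x|\le|x_0|+\Delta n$.

The second sum equals
$$V_0^\circ(X_0)-V_n^\circ(X_n)+\sum_{t<n}\big(V_{t+1}^\circ(X_{t+1})-V_t^\circ(X_{t+1})\big).$$
The $t$-th summand is at most $2H_n\delta_t$ in absolute value. The step-sizes of each pair add up to at most $Cn^{1-\omega}\le Cn^\omega$. At most $C(1+X_n^*)^d$ pairs have been used, so
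$$|R_n|\le CH_n(1+X_n^*)^dn^\omega.$$
Corollary C.1 and Hölder's inequality finish the proof. ∎

In particular, $\mathbb P(|R_n|>\varepsilon n)$ decays faster than any power of $n$, and $R_n/n\to0$ almost surely. By (A.5), $\mathbb E(e^{G_t/2}\mid\mathcal F_t)\le1+|\mathcal A|$. Hence $\|\sum_{t<n}G_t\|_q\le C_qn$ and $\mathbb P(\sum_{t<n}G_t>Cn)\le e^{-n}$. Since $\Lambda_t$ and $V_t(0)$ are at most $CK$, (D.1) yields
$$\sup_n\Big\|\frac1n\sum_{t<n}c(X_t,A_t)\Big\|_q<\infty,\qquad\limsup_n\frac1n\sum_{t<n}|X_t|<\infty\ \text{ a.s.} \tag{D.2}$$

Thus, for some random integer $r$ and all large $n$, at least half of the times $t<n$ satisfy $|X_t|\le r$. Apply Lemma A.1(b) and the Borel–Cantelli lemma for every integer $r$. This gives $\liminf\nu_n/n>0$, and hence $T_k=O(k)$, almost surely.

Next, we claim that
$$\mathbb P(\nu_n\le\sqrt n)=O(n^{-q})\qquad\text{for every }q. \tag{D.3}$$
Outside an event of probability $O(n^{-q})$, we have $K\le\sqrt n$, $\sum_{t<n}G_t\le Cn$ and $|R_n|\le n$. Recall that $\Lambda_t\le\ell(n)$ for $t<n$. If also $\nu_n\le\sqrt n$, the right side of (D.1) is therefore at most $Cn\ell(n)$. At least $n/2$ of the times are then spent in a ball of deterministic radius $r=C\ell(n)$, and $\kappa^r\ge(\log n)^{-C}$. For large $n$ this is compatible with $\nu_n\le\sqrt n$ only on the exceptional event of Lemma A.1(b). This proves (D.3), so each $T_k$ has all moments. With Corollary C.1, part 1 is proved.

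Under the assumption of Remark 4.2, each visit to $0$ is followed by a visit to a given $y$ within $|y|$ steps, with conditional probability bounded below. Using every $(|y|+1)$-th visit as a trial, (D.3) shows that the hitting time of $y$ has all moments.

### D.2 A comparison principle

Call a strategy *admissible* from a given state if $\mathbb E\sum_{t<\tau}(1+|X_t|)<\infty$. By (A.2), $\pi$ is admissible from every state. For $\lambda\ge0$ define
$$Q^\lambda(x,a)=\inf\ \mathbb E_x\sum_{t<\tau}\big(c(X_t,A_t)-\lambda\big),\qquad g^*=\inf\ \frac{\mathbb E_0\sum_{t<\tau}c(X_t,A_t)}{\mathbb E_0\tau}.$$
Both infima are over admissible strategies, with $A_0=a$ in the first. Put $\psi(\lambda)=\min_aQ^\lambda(0,a)$. Since $\mathbb E_0\tau\ge1$,
$$\psi(\lambda)\ge g^*-\lambda\ \text{ if }\lambda\le g^*,\qquad\psi(\lambda)\le g^*-\lambda\ \text{ if }\lambda>g^*. \tag{D.4}$$

**Lemma D.2.** *Let $\Phi(x,a)$ be bounded below and of polynomial growth, and let $\phi=\min_a\Phi(\cdot,a)$. If*
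$$\Phi(x,a)\le c(x,a)-\lambda+P_a\phi^\circ(x)\quad\text{for all }x,a, \tag{D.5}$$
*then $\Phi\le Q^\lambda$. If the reverse inequality holds for all $x,a$, then $\Phi\ge Q^\lambda$.*

*Proof.* Iterating (D.5) gives, for any strategy with $A_0=a$,
$$\Phi(x,a)\le\mathbb E_x\Big(\sum_{t<\tau\wedge n}\big(c(X_t,A_t)-\lambda\big)+\phi(X_n)\mathbf I(\tau>n)\Big). \tag{D.6}$$
Under $\pi$, the expectation of the last term tends to zero by (A.1). Then (A.2) gives $\phi(x)\le f_2(x)\le C(1+|x|)^2$.

Because jumps are bounded, on $\{n<\tau<\infty\}$ we have
$$(1+|X_n|)^2\le C\sum_{n\le t<\tau}(1+|X_t|).$$
So the expectation of the last term in (D.6) tends to zero under every admissible strategy. Hence $\Phi\le Q^\lambda$.

In the reverse case, play $a$ and then always choose an action minimizing $\Phi(X_t,\cdot)$. For this strategy, (D.6) holds with the inequality reversed. Outside a ball we have $c(x,a)-\lambda\ge c_1(1+|x|)/2$. The expected time spent in that ball before $\tau$ is finite, by Lemma A.1(a). Since $\phi$ is bounded below, the strategy is admissible. Letting $n\to\infty$ gives $\Phi\ge Q^\lambda$. ∎

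### D.3 Convergence

We now argue on an event of probability one, and implied constants may be random. By Lemmas A.3 and B.2–B.4, the sequence $(\lambda_k)$ is bounded. Uniformly in $n$, the table $Q_n$ is bounded below by a constant and above by $O((1+|x|)^3)$. In particular, $|\lambda_k-\lambda_{k-1}|=O(1/k)$. Define the windows $I_k=[T_{k-w_k},T_k)$.

**Step 1. Each fixed possible transition $(x,a,y)$ occurs at least $w_kk^{-o(1)}$ times in $I_k$.**

The origin is visited $w_k$ times in $I_k$. Suppose that $x$ is visited at least $w_kk^{-o(1)}$ times. Its entries are bounded and $T_k=O(k)$, so at each of these visits the transition has conditional probability at least $(\log k)^{-O(1)}$. By Azuma's inequality and the Borel–Cantelli lemma, the number of its occurrences before time $n$ differs from the sum of their conditional probabilities by $O(n^\omega)$. Since $w_k\ge k^{\omega+(1-\omega)/2}$, the claim holds for $(x,a,y)$, and $y$ is also visited at least $w_kk^{-o(1)}$ times. Induction along a path from $0$ completes the step.

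**Step 2. Along the visits to each fixed state $x$, we have $\Lambda_n-\lambda(n)\to0$.**

Only the relayed version needs proof. Fix a path $x=v_s\to\dots\to v_1\to v_0=0$ of possible transitions. Consider the $s$ adjacent windows that end at $T_k$. For large $k$, Step 1 shows that the earliest contains a transition $v_1\to v_0$, the next contains $v_2\to v_1$, and so on. From time $T_k$ on, the index stored at $x$ is therefore at least $k-sw_k$. For $T_k\le n<T_{k+1}$, the estimate stored at $x$ thus differs from $\lambda(n)$ by $O(w_k/k)$, which tends to zero.

**Step 3. If $n_i\to\infty$ and $\lambda(n_i)\to\lambda$, then $Q_{n_i}\to Q^\lambda$ pointwise.**

Fix such a $\lambda$. Let $\overline Q(x,a)$ be the supremum of $\limsup_iQ_{n_i}(x,a)$ over all such sequences. Let $\underline Q(x,a)$ be the corresponding infimum of lower limits.

Take one such sequence, define $k=k_i$ by $T_k\le n_i<T_{k+1}$, and let $U_i=[T_{k-w_k},n_i]$. Then $\lambda(t)\to\lambda$ uniformly over $t\in U_i$. Consequently, for each $y$,
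$$\limsup_i\max_{t\in U_i}V_t(y)\le\min_a\overline Q(y,a),\qquad\liminf_i\min_{t\in U_i}V_t(y)\ge\min_a\underline Q(y,a).$$
Represent $Q_{n_i}(x,a)$ by (A.4). By Step 1 and $n_i=O(k)$, the initial value and the updates made before $U_i$ have total weight at most $\exp(-w_kk^{-\omega-o(1)})$, which tends to zero. The targets of this pair are bounded, and its sampling error tends to zero. By Step 2, $\Lambda_t\to\lambda$ at its updates in $U_i$.

It follows that $\overline Q$ satisfies (D.5) and that $\underline Q$ satisfies the reverse inequality. By Lemma D.2,
$$Q^\lambda\le\underline Q\le\overline Q\le Q^\lambda.$$
In particular, $Q^\lambda$ satisfies (D.5) with equality.

**Step 4. Identification of the limit.**

Fix $\varepsilon>0$. By Step 3, (D.4) and the boundedness of $(\lambda_k)$, for all large $k$,
$$\lambda_k\ge g^*+\varepsilon\ \Rightarrow\ V_{T_k}(0)\le-\varepsilon/2,\qquad\lambda_k\le g^*-\varepsilon\ \Rightarrow\ V_{T_k}(0)\ge\varepsilon/2.$$
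The upper projection in (2.2) is eventually inactive. Hence, for large $k$,
$$\min\Big(g^*-\varepsilon,\ \lambda_{k-1}+\frac\varepsilon{2k}\Big)\le\lambda_k\le\max\Big(g^*+\varepsilon,\ \lambda_{k-1}-\frac\varepsilon{2k}\Big).$$
Since $\sum1/k=\infty$, we obtain $\lambda_k\to g^*$. Step 3 then gives $Q_n\to Q^*:=Q^{g^*}$.

By (D.4), $V^*(0)\ge0$. A positive value would make $\lambda_k$ unbounded, by (2.2). Thus $V^*(0)=0$, and (4.2) follows. This proves part 2.

### D.4 Optimality

By (D.2), the upper density of $\{t:|X_t|>r\}$ tends to zero as $r\to\infty$, almost surely. The sequences $\Lambda_t$ and $1/b_t$ are bounded. Along the visits to each fixed state they converge to $g^*$ and $0$, respectively. Their time averages therefore have the same limits.

By (A.5), $\mathbb E(G_t\mid\mathcal F_t)\le|\mathcal A|/b_t$, and the $G_t$ have bounded second moments. The martingale strong law gives $n^{-1}\sum_{t<n}G_t\to0$. Finally, $V_t(0)\to0$ and $R_n/n\to0$. So (D.1) shows that the average cost tends to $g^*$ almost surely, and (D.2) gives convergence in every $L^q$.

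The lower bound follows from the classical occupation-measure argument [5]. Under any strategy, almost surely, for every $y$,
$$\frac1n\sum_{t<n}\big(\mathbf I(X_{t+1}=y)-p(y\mid X_t,A_t)\big)\to0.$$
On this event, suppose that the average cost tends to a finite value $g$ along a subsequence. Since $c(x,a)\ge c_1|x|$, the empirical laws of $(X_t,A_t)$ are tight along it. Any limit point $\mu$ is a probability measure with
$$\sum_{x,a}c(x,a)\mu(x,a)\le g,\qquad\sum_a\mu(y,a)=\sum_{x,a}\mu(x,a)p(y\mid x,a).$$
Thus $\mu$ is stationary for the randomized policy $\mu(a\mid x)$. By Condition 2, it is carried by a single positive recurrent class, which contains $0$. By the cycle formula for stationary distributions, this policy is admissible from $0$, and $\sum c\,\mu$ is one of the ratios in the definition of $g^*$. Hence $g\ge g^*$. ∎

## Appendix E. Proof of Theorem 3.1 and the examples

**Proof of Theorem 3.1.** Fix integers $\Delta$ and $m_0$. A network with these parameters is described by finitely many jump probabilities, so these networks form a subset of a Euclidean space.

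Suppose that $\pi$ is stabilizing for $p$, with function $W$. If every jump law of $p'$ is within $\varepsilon$ of that of $p$ in $l_1$, then
$$|P'_\pi W-P_\pi W|\le\varepsilon\Delta\,\mathrm{Lip}(W).$$
For small $\varepsilon$, the policy $\pi$ is therefore stabilizing for $p'$, with function $2W$. So the sets $\{p:\pi\text{ is stabilizing for }p\}$ are relatively open, and they cover the stabilizable networks. By the Lindelöf property, countably many of them suffice. Taking the union over $\Delta$ and $m_0$ gives the sequence $(\pi_j)$.

Define $\sigma^*$ by (3.1). Given a stabilizable network, choose $j$ such that $\pi_j$ is stabilizing, and fix $L>1$. For $k>L$ with $k\equiv2^j\pmod{2^{j+1}}$, we have $\sigma^*=\pi_j$ on $\{k!\le|x|\le L\,k!\}$. Finally, $\log((k+2^{j+1})!)/\log(k!)\to1$, so $\sigma^*$ is adequate. ∎

**Example 1.** Here $\Delta=m_0=1$. At every nonzero state, a departure has probability bounded below under both actions. Arrivals to either queue are possible under the red action. This gives Condition 2. The drift assumption of [3] provides $v\in\mathbb R_+^2$ having negative inner product with each green drift. So "always green" is stabilizing, with $W$ a multiple of $\langle x,v\rangle$.

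**Example 2.** Here $\Delta=2$ and $m_0=1$. At each step in a nonempty system, some job moves one stage closer to the exit with probability bounded below. At most $d|x|$ such moves empty the system. Any state can be reached from $0$ by bringing in jobs one at a time. This gives Condition 2.

Let $D(x,a)$ be the mean jump and let $\|\cdot\|$ be the Euclidean norm. The rest is the MaxWeight argument of [17]. If all loads are below one, some mixture of actions has mean jump $-\eta(1,\dots,1)$ at interior states, with $\eta>0$. Omitting service at the empty classes cannot increase the inner product of this mean jump with $x$. Hence
$$\min_a\langle x,D(x,a)\rangle\le-\eta\|x\|.$$
Let $\widehat D(x,a)$ be a rational vector within $\eta/4$ of $D(x,a)$ that depends only on $a$ and on which queues are empty. A policy $\pi$ minimizing $\langle x,\widehat D(x,a)\rangle$ then satisfies, for $x\neq0$,
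$$P_\pi\|\cdot\|(x)-\|x\|\le-\frac\eta2+\frac{\Delta^2}{2\|x\|}.$$
It is therefore stabilizing, with $W$ a multiple of the Euclidean norm. Enumerating all rational arrays $\widehat D$ gives an explicit sequence $(\pi_j)$ for these networks. ∎
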